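\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{A Nearly Optimal Time-Parallel Solver for Space-Time DG on Transversal Meshes for Linear Symmetric Hyperbolic Systems of Constant Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a time-parallel solver for upwind space-time discontinuous Galerkin discretizations of any fixed degree for linear symmetric hyperbolic systems in any dimension. The coefficients vary smoothly in space and time, the characteristics have constant multiplicity, and the problem is periodic in space. The space-time mesh may be unstructured. It has to be shape regular, quasi-uniform and transversal, meaning that neighboring elements are linked by short chains of non-characteristic faces. We prove that the convergence rate is independent of the mesh size. Per digit of accuracy, a system with $N$ unknowns is solved in polylogarithmic parallel time with $O(N^{1+\varepsilon})$ operations for any $\varepsilon>0$, and with $N\log^{O(1)}N$ operations for analytic coefficients. On the same meshes, and with no assumption on multiplicities, we prove mesh-independent convergence of GMRES preconditioned by a geometric two-grid method with full space-time coarsening.
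\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification 2020:}} 65M55, 65M60, 65F08, 65Y05

\section{Introduction}

A space-time discontinuous Galerkin (DG) method turns a linear evolution problem into one large linear system. Time stepping solves it in about $1/h$ consecutive steps, where $h$ is the mesh size. An ideal time-parallel solver would need only polylogarithmically many consecutive steps, while keeping the work almost proportional to the number $N$ of unknowns. For parabolic problems, space-time multigrid is well suited to this task \cite{GN}. Hyperbolic problems are much harder, see the survey \cite{GWZ}.

Versbach, Birken, Linders and Gassner \cite{VBLG} studied space-time multigrid for a hyperbolic model problem by Local Fourier Analysis (LFA), motivated by DG spectral element methods (DG-SEM) for conservation laws. They computed two-grid factors for constant advection in one dimension, with finite volumes in space and a smoother that solves whole time slabs. Higher spatial order and a second dimension were tested numerically. Behind this work lies a question that LFA cannot settle: do high order space-time DG discretizations of hyperbolic \emph{systems}, with variable coefficients and on general meshes, admit a scalable solver?

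The known obstacle is that coarse grids correct characteristic components poorly \cite{Yavneh,DFKM}. For advection, this can be repaired by semi-Lagrangian coarse operators that imitate the fine grid dissipation \cite{DFKS}, an approach that has been extended experimentally to one-dimensional systems \cite{KDFS}. Numerical studies of multigrid for space-time finite elements can be found in \cite{DFW,MM,SSR}. The theory of ParaDiag and ParaExp mainly concerns time-independent operators on a fixed spatial mesh \cite{GWZ}. We know of no proof of nearly linear work and polylogarithmic parallel time for high order discretizations of multidimensional systems with time-dependent coefficients.

In this article we give such a proof (Theorem \ref{main}). It applies to spatially periodic linear symmetric hyperbolic systems with smooth coefficients and characteristics of constant multiplicity, for instance the Euler equations linearized about a smooth unsteady flow. The dimension and the degree $p$ are arbitrary but fixed. The mesh is shape regular and quasi-uniform in space-time, so the CFL number is bounded, and it satisfies the transversality condition of Definition \ref{trans}. On such meshes we also prove that a geometric two-grid method with a pointwise smoother, accelerated by GMRES, converges uniformly for every linear symmetric hyperbolic system with smooth coefficients (Theorem \ref{twogrid}).

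On uniform grids, Fourier analysis shows that upwind DG damps a resolved wave number $\xi$ at a rate of order $h^{2p+1}|\xi|^{2p+2}$ \cite{Ainsworth}. Our substitute for LFA is a norm inequality that expresses this on unstructured meshes. Related uses of non-characteristic faces and of jumps of derivatives appear in \cite{Richter} and \cite{XZSW}. The inequality allows us to precondition the DG system by decoupled scalar equations for the amplitudes of waves that travel along rays.

The other ingredients are known. The waves are those of Lax \cite{Lax}, and as in \cite{Smith} it is enough that their residual is bounded. Coarse spaces of rays go back to \cite{BL}, and Fourier integral operators were used for large time steps in \cite{DY}. We also use auxiliary space preconditioning \cite{Xu}, normal equations with separate trial and test norms \cite{Andreev}, and the butterfly algorithm \cite{CDY}.

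Section \ref{problem} defines the discretization and both solvers, and section \ref{prelim} collects stability results. The dissipation inequality is proved in section \ref{smoothing} and applied to the two-grid method in section \ref{twogridsec}. Sections \ref{raysec} and \ref{cost} treat the convergence and the cost of the time-parallel solver. Section \ref{concl} concludes.

\section{Problem Description}\label{problem}

Let $\Omega=(0,T)\times\Omega_x$, where $\Omega_x$ is the torus $\mathbb{T}^d=(\mathbb{R}/2\pi\mathbb{Z})^d$ or a box in $\mathbb{R}^d$. We write $D=d+1$, $z=(t,x)$ and $\partial_0=\partial_t$, and consider
\begin{align}\label{pde}
\A u:=\sum_{i=0}^d A_i(z)\partial_iu+M(z)u=f,\qquad u(0)=u_{\rm in},
\end{align}
for $u:\Omega\to\mathbb{C}^m$. The coefficients are $C^\infty$ on a neighborhood of $\overline\Omega$, the $A_i$ are Hermitian, and $A_0$ is positive definite. On the sides of a box, the incoming characteristic variables vanish. The time-parallel solver needs one more hypothesis.

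\begin{assumption}[Constant multiplicity]\label{mult}
We have $\Omega_x=\mathbb{T}^d$, and the number of distinct eigenvalues of $A_0^{-1}\sum_{i=1}^d\xi_iA_i$ is the same for all $\xi\in\mathbb{R}^d\setminus\{0\}$ and all $z$ near $\overline\Omega$.
\end{assumption}

The eigenvalues $\lambda_j(z,\xi)$ and their spectral projectors $\pi_j(z,\xi)$ are then smooth, and positively homogeneous in $\xi$ of degree one and zero. They are analytic if the $A_i$ are. Examples are advection, acoustics, the isotropic Maxwell equations and the linearized Euler equations away from vacuum.

\subsection{Discretization}

Fix $0<\gamma<1$. We partition $\Omega$ into convex polytopes $K$ of diameter at most $h$, each containing a ball of radius $\gamma h$. Hanging nodes are allowed. A face is a $d$-dimensional intersection of two elements, or of an element and a side of $\Omega$. For a unit normal $n$ we set $A_n=\sum_{i=0}^dn_iA_i$.

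\begin{definition}\label{trans}
An interior face is \textit{transversal} if it contains a $d$-dimensional ball of radius $\gamma h$ at whose center $A_n$ is invertible with $\|A_n^{-1}\|\le1/\gamma$. The mesh is \textit{transversal} if any two touching elements are joined by a chain of at most $1/\gamma$ elements in which consecutive ones share a transversal face.
\end{definition}

Thus characteristic faces are allowed if one can walk around them. The following meshes are transversal.
\begin{itemize}
\item Conforming simplicial meshes whose faces are uniformly non-characteristic.
\item Tensor grids, if $A_1,\dots,A_d$ are invertible on $\overline\Omega$. This holds for the test equations of \cite{VBLG}.
\item For \emph{every} system \eqref{pde} on the torus, Cartesian slabs whose grids are shifted by half a cell in each spatial direction from one slab to the next. Indeed, $A_n=\pm A_0$ between slabs, and two cells with a common vertex both overlap the cell of an adjacent slab that is centered at this vertex.
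\end{itemize}

Let $\mathcal{P}$ be the polynomials in $z$ of total degree at most $p$, or those of degree at most $p$ in each variable, where $p\ge0$. The space $V_h$ consists of the functions that lie in $\mathcal{P}^m$ on each element. Its dimension $N$ is of order $h^{-D}$. The upwind DG form is
\begin{align}\label{form}
B(u,v)=\sum_K(\A u,v)_K+\tfrac12\big((|A_n|-A_n)(u-u^{\rm ext}),v\big)_{\partial K},
\end{align}
where $n$ is the outer normal and $u^{\rm ext}$ is the exterior trace, taken as zero on $\partial\Omega$. Derivatives are understood elementwise, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. Define $\bL:V_h\to V_h$ and $\mathbf{b}\in V_h$ by $(\bL u,v)=B(u,v)$ and $(\mathbf{b},v)=(f,v)+(A_0u_{\rm in},v(0))$. We have to solve
\begin{align}\label{system}
\bL u=\mathbf{b}.
\end{align}

Throughout, constants in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on $\Omega$, the coefficients, $p$ and $\gamma$, but not otherwise on the mesh. We always assume $h\le h_0$, where $h_0>0$ has the same dependencies.

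\subsection{Two-Grid Solver}

Consider a coarse mesh of convex polytopes that are unions of fine elements and have diameter at most $H=h/\gamma$. Let $V_H\subset V_h$ be its DG space and $\Pi_H$ the $L^2$ projection onto $V_H$. Then $\bL_H=\Pi_H\bL|_{V_H}$ is the upwind DG operator of the coarse mesh. One explicit pseudo time step followed by a coarse grid correction gives the preconditioner
\begin{align}\label{T}
\mathbf{T}r=hr+\bL_H^{-1}\Pi_H(r-h\bL r).
\end{align}
Set $\Gamma=M+M^*-\sum_i\partial_iA_i$, fix $\kappa\ge0$ with $\Gamma+\kappa A_0\ge I$, and let $\theta=e^{-\kappa t}$. Freezing $\theta$ at one point of each fine or coarse element gives $\theta_h$ and $\theta_H$. We use GMRES with the right preconditioner $\mathbf{T}$ and the inner product $\langle u,v\rangle=(u,\theta_Hv)$. One initial coarse grid correction makes the first residual orthogonal to $V_H$.

\subsection{Time-Parallel Solver}

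Under Assumption \ref{mult} we replace the coarse grid by a space of waves. Fix a small $\tau>0$, independent of $h$, with $T/\tau\in\mathbb{N}$. For $k=0,\dots,T/\tau$ let $t_k=k\tau$ and $J_k=(t_k-\tau,t_k+\tau)\cap(0,T)$. Choose real $\chi_k\in C_c^\infty(t_k-\tau,t_k+\tau)$ with $\sum_k\chi_k^2=1$ on $[0,T]$. For $|t-t_k|\le3\tau$, define phases and amplitudes by
\begin{align}\label{eikonal}
\partial_t\varphi_j+\lambda_j(z,\nabla_x\varphi_j)=0,\qquad\varphi_j(t_k,x,\xi)=x\cdot\xi,\qquad a_j=\pi_j(z,\nabla_x\varphi_j).
\end{align}
For $g=\sum_{\xi\in\mathbb{Z}^d}g_\xi e^{\ii x\cdot\xi}$ we set
\begin{align}\label{U}
(U_k(t)g)(x)=g_0+\sum_j\sum_{\xi\ne0}e^{\ii\varphi_j(t,x,\xi)}a_j(t,x,\xi)g_\xi .
\end{align}

Equip $J_k$ with a uniform grid whose step lies in $[h/2,h]$. The space $W_k$ consists of the functions $c(t)=\sum_{|\xi|\le1/h}c_\xi(t)e^{\ii x\cdot\xi}$ with continuous, piecewise linear $c_\xi:J_k\to\mathbb{C}^m$. We identify $c$ with the vector of nodal values of the $c_\xi$. The prolongation $\bP_k:W_k\to V_h$ is
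\begin{align}\label{prol}
(\bP_kc)|_K=\mathcal{I}_K\big(\chi_k(t)\,U_k(t)\,c(s_K)\big).
\end{align}
Here $s_K$ is a grid node closest in time to $K$. The operator $\mathcal{I}_K$ interpolates by polynomials of total degree $p$, at a scaled copy of a fixed unisolvent set inside the inscribed ball of $K$.

The numerical dissipation enters through the weights $\nu_\xi=1+h^{2p+1}|\xi|^{2p+2}$. Let $\bY_\xi$ be the tridiagonal matrix of the quadratic form
\begin{align}\label{y}
y_\xi(w)=\int_{J_k}\big(\nu_\xi|w|^2+h|w'|^2\big)\,dt+\sum_{t\in\partial J_k}|w(t)|^2,
\end{align}
let $\bK$ be the matrix of $\int_{J_k}w'\cdot\overline{v}\,dt$, and let $\bX_\xi=\bY_\xi+\bK^T\bY_\xi^{-1}\bK$. These blocks form block diagonal matrices $\bY^{(k)}$ and $\bX^{(k)}$ on $W_k$. We define
\begin{align}\label{precond}
\bC_Y=hI+\sum_k\bP_k(\bY^{(k)})^{-1}\bP_k^*,\qquad\bC_X=hI+\sum_k\bP_k(\bX^{(k)})^{-1}\bP_k^*,
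\end{align}
with adjoints taken in the $L^2$ product on $V_h$ and the Euclidean product on $W_k$. The solver is the conjugate gradient (CG) method with preconditioner $\bC_X$ for
\begin{align}\label{normal}
\bL^*\bC_Y\bL u=\bL^*\bC_Y\mathbf{b}.
\end{align}

\section{Preliminaries}\label{prelim}

\subsection{Stability of the DG Method}

For elementwise $H^1$ functions let $|v|_J^2=\sum_F(|A_n|[v],[v])_F$, where $[v]=v-v^{\rm ext}$ and $F$ runs over all faces. We use the norms
\begin{align*}
\|v\|_Y^2=\|v\|^2+|v|_J^2+h\|\A v\|^2,\qquad\|v\|_h^2=h^{-1}\|v\|^2+h\|\nabla_zv\|^2 .
\end{align*}
Integration by parts in \eqref{form} gives
\begin{align}
B(u,v)&=\sum_K(u,(\Gamma-\A)v)_K+\tfrac12\big(u,(|A_n|+A_n)(v-v^{\rm ext})\big)_{\partial K},\label{adjoint}\\
2\re B(u,\theta u)&=(\theta(\Gamma+\kappa A_0)u,u)+\sum_F(\theta|A_n|[u],[u])_F\gtrsim\|u\|^2+|u|_J^2.\label{energy}
\end{align}
The trace inequality $\sum_K\|w\|_{\partial K}^2\lesssim\|w\|_h^2$, together with \eqref{form} and \eqref{adjoint}, yields
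\begin{align}\label{cont}
\|w\|_Y\lesssim\|w\|_h,\qquad|B(w,v)|+|B(v,w)|\lesssim\|w\|_h\|v\|_Y .
\end{align}
For $u\in V_h$, inverse inequalities give
\begin{align}\label{inv}
\|u\|_h\lesssim h^{-1/2}\|u\|,\qquad\|(\theta-\theta_h)u\|_h+\|(\theta-\theta_H)u\|_h\lesssim h^{1/2}\|u\| .
\end{align}
Next is the classical inf-sup estimate \cite{JP,EG}. It does not need transversality.

\begin{lemma}\label{infsup}
For $u\in V_h$ let $\|u\|_X=\sup_{0\ne v\in V_h}|B(u,v)|/\|v\|_Y$. Then
\begin{align*}
\|u\|_Y\lesssim\|u\|_X\lesssim h^{-1/2}\|u\| .
\end{align*}
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{cont} and \eqref{inv}, and so does $\|\theta_hu\|_Y\lesssim\|u\|_Y$. Testing with $\theta_hu$ and using \eqref{energy}, we get
\begin{align*}
\|u\|^2+|u|_J^2\lesssim\|u\|_X\|u\|_Y+h^{1/2}\|u\|_Y^2 .
\end{align*}
Let $\A_K$ be the principal part of $\A$, frozen at a point of $K$. Then $\|(\A-\A_K)u\|_K\lesssim\|u\|_K$, and $v|_K=\A_Ku$ defines an element of $V_h$. By \eqref{form},
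\begin{align*}
\|v\|^2\lesssim(\|u\|_X+|u|_J)\,h^{-1/2}\|v\|+\|u\|\|v\| .
\end{align*}
Hence $h^{1/2}\|\A u\|\lesssim\|u\|_X+|u|_J+\|u\|$. Altogether,
$\|u\|_Y^2\lesssim\|u\|_X^2+\|u\|_X\|u\|_Y+h^{1/2}\|u\|_Y^2$, which gives the claim for small $h$.
\end{proof}

\subsection{Geometrical Optics}

Let Assumption \ref{mult} hold, and write $H^s=H^s(\mathbb{T}^d)^m$. We use three classical facts.
\begin{enumerate}
\item[(F1)] The solution operator $S(t,t')$ of $\A u=0$ is bounded on every $H^s$, uniformly for $t,t'$ near $[0,T]$ in either order \cite[Ch.~2]{BS}.
\item[(F2)] For small $\tau$, the method of characteristics solves \eqref{eikonal}. The solution is real, smooth for $\xi\ne0$ and homogeneous of degree one in $\xi$. Moreover, $\varphi_j-x\cdot\xi$ is periodic in $x$ and $\|\nabla_x\nabla_\xi\varphi_j-I\|\le1/2$. The solution is analytic if $\lambda_j$ is.
\item[(F3)] Let $\varphi$ be such a phase, and let $a$ be smooth for $\xi\ne0$, periodic in $x$ and homogeneous of degree $l$ in $\xi$. For fixed $t$, the map $g\mapsto\sum_{\xi\ne0}e^{\ii\varphi}ag_\xi$ is a Fourier integral operator of order $l$ associated with a canonical graph. It is bounded from $H^s$ to $H^{s-l}$ for every $s$, uniformly over compact smooth families \cite[Sec.~25.3]{Hormander}.
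\end{enumerate}
From now on we omit the index $k$ where possible.

\begin{lemma}\label{optics}
For $\tau$ small enough, the following hold uniformly in $k$ and $|t-t_k|\le\tau$.
\begin{enumerate}
\item[(a)] For all $s$ and $l\ge0$, the operator $\partial_t^lU:H^s\to H^{s-l}$ is bounded.
\item[(b)] There is an operator $R(t)$, bounded on every $H^s$, such that
\begin{align}\label{conj}
\A(Uc)=A_0Uc'+Rc\qquad\text{for }c\in H^1(J_k;L^2)\cap L^2(J_k;H^1).
\end{align}
\item[(c)] The operators $U^{-1}$, $G=U^*A_0U$ and $G^{-1}$ are bounded on $L^2$ and on $H^{p+1}$. Both $G$ and $G^{-1}$ are Lipschitz in $t$ in the operator norm of $L^2$. For smooth $g$, the map $t\mapsto U^{-1}(t)g(t)\in L^2$ is Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (F3). By \eqref{eikonal} we have $\sum_{i=0}^d(\partial_i\varphi_j)A_ia_j=0$, so $\A(e^{\ii\varphi_j}a_j)=e^{\ii\varphi_j}\A a_j$. The amplitude $\A a_j$ has degree zero, and (F3) gives (b).

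Since $\sum_j\pi_j=I$, we have $U(t_k)=I$. Duhamel's formula yields
\begin{align*}
U(t)=S(t,t_k)\Big(I+\int_{t_k}^tS(t_k,t')A_0^{-1}R(t')\,dt'\Big).
\end{align*}
For small $\tau$ the integral has norm at most $1/2$ on $H^s$ for $s=0,\pm(p+1)$. Hence $U$ and, by duality, $U^*$ are isomorphisms of $L^2$ and of $H^{p+1}$. The formula also shows the last claim of (c). Finally, for smooth $g$ and $\tilde g$ independent of $t$, integration by parts in $x$ gives
\begin{align*}
\frac{d}{dt}(Gg,\tilde g)=(Rg,U\tilde g)+(Ug,R\tilde g)-(\Gamma Ug,U\tilde g).
\end{align*}
Thus $G$ is Lipschitz, and therefore so is $G^{-1}$.
\end{proof}

\section{Smoothing Analysis}\label{smoothing}

The upwind flux penalizes only jumps of function values. On a transversal mesh, the differential equation converts this into control of the jumps of all derivatives. For $u\in V_h$, let $u_K$ be the polynomial $u|_K$, extended to a neighborhood of $K$. Its $L^2$ norms on $K$ and on nearby balls of radius comparable to $h$ are uniformly equivalent.

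\begin{lemma}\label{key}
Let the mesh be transversal and fix $\rho\ge1$. With a constant that also depends on $\rho$,
\begin{align*}
\sum_{\operatorname{dist}(K,K')\le\rho h}\|u_K-u_{K'}\|_K^2\lesssim h\|u\|_Y^2,\qquad u\in V_h .
\end{align*}
In particular,
\begin{align}\label{approx}
\|u-\Pi_Hu\|\lesssim h^{1/2}\|u\|_Y .
\end{align}
\end{lemma}

\begin{proof}
First let $K$ and $K'$ share a transversal face. Let $F'$ be the ball from Definition \ref{trans} and $z_F$ its center. Let $\omega$ be the $D$-dimensional ball of radius $h$ about $z_F$, and $\A_F$ the principal part of $\A$ frozen at $z_F$. We claim that
\begin{align}\label{CK}
\|w\|_\omega^2\lesssim h\|w\|_{F'}^2+h^2\|\A_Fw\|_\omega^2,\qquad w\in\mathcal{P}^m.
\end{align}
By scaling we may take $h=1$. Write $\A_F=A_n\partial_n+\A_{\rm tan}$, where $\A_{\rm tan}$ contains only tangential derivatives. The purely tangential derivatives of $w$ at $z_F$ are bounded by a multiple of $\|w\|_{F'}$. Now differentiate the identity
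\begin{align*}
\partial_nw=A_n^{-1}(\A_Fw-\A_{\rm tan}w).
\end{align*}
This bounds the derivatives at $z_F$ of normal order $l+1$ by $\|\A_Fw\|_\omega$ and by those of normal order $l$. Since $w$ has degree at most $Dp$, induction on $l$ proves \eqref{CK}.

Take $w=u_K-u_{K'}$. For small $h$ we have $|A_n|\ge\gamma/2$ on $F'$, so $\|w\|_{F'}^2\lesssim(|A_n|[u],[u])_{F'}$. Furthermore,
\begin{align*}
\|\A_Fw\|_\omega\lesssim\|\A_Fu_K\|_K+\|\A_Fu_{K'}\|_{K'}\lesssim\|\A u\|_{K\cup K'}+\|u\|_{K\cup K'} .
\end{align*}
Summation proves the estimate for the pairs that share a transversal face.

A segment of length $\rho h$ meets a bounded number of elements. Any pair in the sum is therefore joined by a chain of bounded length through transversal faces, and each face occurs in a bounded number of these chains. The triangle inequality gives the full estimate. For \eqref{approx}, approximate $u$ on each coarse element by $u_K$ for one fine element $K$ inside it.
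\end{proof}

Some condition on the mesh is needed here. For $\A=\partial_t$ on a tensor grid, functions that are constant in time and oscillate from cell to cell violate \eqref{approx}.

\begin{lemma}[Dissipation inequality]\label{smooth}
Let the mesh be transversal and $\Omega_x=\mathbb{T}^d$. There is a linear map $E:V_h\to C^\infty(\overline\Omega)^m$ with
\begin{align*}
\|u-Eu\|_h+\|Eu\|_Y+h^{p+1/2}\|Eu\|_{L^2(0,T;H^{p+1})}\lesssim\|u\|_Y .
\end{align*}
\end{lemma}

\begin{proof}
Choose a smooth partition of unity $\{\psi_K\}$ on $\overline\Omega$, with $\psi_K$ supported within distance $2h$ of $K$ and $|\partial^\alpha\psi_K|\lesssim h^{-|\alpha|}$. Set $Eu=\sum_K\psi_Ku_K$. On $K$ we have $Eu-u=\sum_{K'}\psi_{K'}(u_{K'}-u_K)$. Lemma \ref{key} and inverse inequalities give
\begin{align*}
\|\partial^\alpha(Eu-u)\|\lesssim h^{1/2-|\alpha|}\|u\|_Y,\qquad|\alpha|\le p+1 .
\end{align*}
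This bounds the first term, and \eqref{cont} then bounds the second. Since $\partial_i^{p+1}u=0$ on each element, we also get $h^{p+1/2}\|\partial_i^{p+1}Eu\|\lesssim\|u\|_Y$. By Parseval's identity, these pure derivatives and $\|Eu\|$ control the third term.
\end{proof}

\section{Two-Grid Analysis}\label{twogridsec}

\begin{theorem}\label{twogrid}
Consider any system \eqref{pde}, on the torus or a box, and a transversal fine mesh with $h\le h_0$. There is a $\varrho<1$, depending only on $\Omega$, the coefficients, $p$ and $\gamma$, with the following property. After the initial coarse grid correction, each cycle of GMRES with preconditioner \eqref{T} and restart length at least two multiplies the residual norm by at most $\varrho$.
\end{theorem}

\begin{proof}
Let $r\in V_h$ be orthogonal to $V_H$, and set $e_H=\bL_H^{-1}\Pi_H\bL r$ and $e=r-e_H$. Then $\mathbf{T}r=he$ and $\Pi_H\bL e=0$. Thus $\Sigma=\bL\mathbf{T}$ maps $V_H^\perp$ into itself, and all residuals stay in this space.

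We have $B(e_H,v)=B(r,v)$ for $v\in V_H$. Lemma \ref{infsup} on the coarse mesh, \eqref{cont} and \eqref{inv} give
\begin{align*}
\|e\|_Y\lesssim h^{-1/2}\|r\|,\qquad\|\Sigma r\|=h\|\bL e\|\lesssim h^{1/2}\|e\|_Y\lesssim\|r\| .
\end{align*}
Conversely, $r=e-\Pi_He$. Using \eqref{approx} twice and Lemma \ref{infsup}, we find
\begin{align*}
\|r\|\lesssim h^{1/2}\|e\|_Y\lesssim h^{1/2}\sup_{v\in V_h}\frac{|(\bL e,v-\Pi_Hv)|}{\|v\|_Y}\lesssim\|\Sigma r\| .
\end{align*}
Since $\theta_He_H\in V_H$, estimates \eqref{energy}--\eqref{inv} yield
\begin{align*}
\re\langle\Sigma r,r\rangle=h\re B(e,\theta_He)\ge-h|B(e,(\theta-\theta_H)e)|\ge-C_0h^{1/2}\langle r,r\rangle .
\end{align*}

For the rest of the proof, norms and adjoints refer to $\langle\cdot,\cdot\rangle$ on $V_H^\perp$. For small $h$, the operator $Z=\Sigma+C_0h^{1/2}I$ satisfies $Z+Z^*\ge0$ and $c_1\|r\|\le\|Zr\|\le C_1\|r\|$ with uniform positive constants. Let $\beta=\langle(Z+Z^*)r,r\rangle$, so that $\|(Z+Z^*)r\|^2\le2C_1\beta$. Then
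\begin{align*}
\re\langle Z^2r,r\rangle=\re\langle Zr,(Z+Z^*)r\rangle-\|Zr\|^2\le(2C_1\beta)^{1/2}\|Zr\|-\|Zr\|^2 .
\end{align*}
We also have $\re\langle Z^2r,Zr\rangle\ge0$. For $\sigma>0$, expanding the square gives
\begin{align*}
\|(I-\sigma Z+\sigma^2Z^2)r\|^2&\le\|r\|^2-\sigma\beta+2\sigma^2(2C_1\beta)^{1/2}\|Zr\|-(\sigma^2-C_1^2\sigma^4)\|Zr\|^2\\
&\le\|r\|^2-\sigma^2(1-2C_1\sigma-C_1^2\sigma^2)\|Zr\|^2 .
\end{align*}
With $\sigma=1/(4C_1)$ this is a uniform contraction. Replacing $Z$ by $\Sigma$ changes the operator by $O(h^{1/2})$, so it remains one for small $h$. Two GMRES steps do at least as well as this polynomial.
\end{proof}

The coarse problem still has a fixed fraction of the unknowns, and we make no claim about recursive application. The solver \eqref{normal} avoids a coarse DG problem altogether.

\section{Analysis of the Time-Parallel Solver}\label{raysec}

In this section the mesh is transversal and Assumption \ref{mult} holds. We show that $\bC_Y^{-1}$ and $\bC_X^{-1}$ induce the norms $\|\cdot\|_Y$ and $\|\cdot\|_X$, up to constants.

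\subsection{Transfer Operators}

On $\mathcal{Y}=H^1(J_k;L^2)\cap L^2(J_k;H^{p+1})$ we define
\begin{align*}
|c|_Y^2=\sum_{\xi\in\mathbb{Z}^d}y_\xi(c_\xi),\qquad|c|_X=|c|_Y+\sup_{0\ne\tilde c\in\mathcal{Y}}\frac{|(c',\tilde c)|}{|\tilde c|_Y}.
\end{align*}
Note that $\sum_\xi\nu_\xi|g_\xi|^2\simeq\|g\|^2+h^{2p+1}\|g\|_{H^{p+1}}^2$. By Lemma \ref{optics}(c), therefore,
\begin{align}\label{G}
|Gc|_Y+|G^{-1}c|_Y\lesssim|c|_Y .
\end{align}
Let $\Lambda:\mathcal{Y}\to W_k$ discard the frequencies $|\xi|>1/h$ and interpolate the others linearly in time.

\begin{lemma}\label{trunc}
For $c\in\mathcal{Y}$ we have $|\Lambda c|_Y+h^{-1/2}\|c-\Lambda c\|\lesssim|c|_Y$ and $|\Lambda c|_X\lesssim|c|_X$. For $c\in W_k$ we have $|c|_Y^2=c^*\bY^{(k)}c$ and $|c|_X^2\simeq c^*\bX^{(k)}c$.
\end{lemma}

\begin{proof}
Linear interpolation of a function $w$ keeps its end values, does not increase $\|w'\|$, and has error at most $h\|w'\|$. The retained frequencies satisfy $h\nu_\xi\le2$ and the discarded ones $h\nu_\xi\ge1$. This proves the first estimate. It implies
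\begin{align*}
|((c-\Lambda c)',\tilde c)|+|(c',\tilde c-\Lambda\tilde c)|\lesssim|c|_Y|\tilde c|_Y ,
\end{align*}
where we integrate by parts in the first term. The bound on the first term gives $|\Lambda c|_X\lesssim|c|_X$. The bound on the second shows that restricting the supremum in $|c|_X$ to $W_k$ gives an equivalent norm. For $c\in W_k$, the square of the restricted supremum is a fixed multiple of $\sum_\xi c_\xi^*\bK^T\bY_\xi^{-1}\bK c_\xi$.
\end{proof}

We now introduce continuous transfer operators
\begin{align*}
P_kc=\chi_kU_kc,\qquad Q_kg=\chi_kU_k^{-1}g,\qquad\text{so that}\quad\sum_kP_kQ_kg=g .
\end{align*}
Here $P_kc$ is extended by zero and lies in $H^1(\Omega)^m$. For $g,\tilde g\in H^1(\Omega)^m$ we have
\begin{align}\label{conforming}
|g|_J^2\simeq\|g(0)\|^2+\|g(T)\|^2,\qquad|B(g,\tilde g)-(\A g,\tilde g)|\le|g|_J|\tilde g|_J .
\end{align}

\begin{lemma}\label{transfer}
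For $c\in\mathcal{Y}$ and $u\in V_h$,
\begin{align}\label{transferest}
\|Pc\|_Y+\|Pc-\bP\Lambda c\|_h\lesssim|c|_Y,\qquad|QEu|_Y\lesssim\|u\|_Y .
\end{align}
\end{lemma}

\begin{proof}
The bound on $\|Pc\|_Y$ follows from \eqref{conj} and \eqref{conforming}. Applying \eqref{conj} to $U(QEu)=\chi Eu$ gives $\|(QEu)'\|\lesssim\|\A Eu\|+\|Eu\|$. Also, $QEu$ vanishes at any end point of $J_k$ other than $0$ and $T$. Lemmas \ref{optics}(c) and \ref{smooth} now give the bound on $|QEu|_Y$.

For $e=c-\Lambda c$, Lemma \ref{optics}(a), the inequality $h|\xi|^2\le h^{-1}+\nu_\xi$ and Lemma \ref{trunc} give
\begin{align*}
\|Pe\|_h^2\lesssim h^{-1}\|e\|^2+h\|\nabla_xe\|^2+h\|e'\|^2\lesssim|c|_Y^2 .
\end{align*}

It remains to bound $\|Pc-\bP c\|_h$ for $c\in W_k$. Fix a node $s$ and let $w=\chi Uc(s)$. Consider the elements with $s_K=s$ on which $\chi$ does not vanish identically. They lie in a strip $|t-s|\le Ch$. All frequencies of $c$ satisfy $|\xi|\le1/h$, so the contribution of these elements to $\|Pc-w\|_h^2$ is bounded by a multiple of
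\begin{align*}
\int_{t\in J_k,\,|t-s|\le Ch}\big(h^{-1}\|c(t)-c(s)\|^2+h\|c'(t)\|^2\big)\,dt\lesssim h\int_{t\in J_k,\,|t-s|\le Ch}\|c'(t)\|^2\,dt .
\end{align*}
By the Bramble--Hilbert lemma, Sobolev's embedding and Lemma \ref{optics}(a), their contribution to $\|w-\bP c\|_h^2$ is bounded by a multiple of
\begin{align*}
\sum_{l=p+1}^{p+1+D}h^{2l-1}\sum_K\|w\|_{H^l(K)}^2\lesssim\sum_{l=p+1}^{p+1+D}h^{2l}\|c(s)\|_{H^l}^2\lesssim h^{2p+2}\|c(s)\|_{H^{p+1}}^2 .
\end{align*}
Since $c$ is piecewise linear, $h\sum_s\|c(s)\|_{H^{p+1}}^2\simeq\|c\|_{L^2(J_k;H^{p+1})}^2$. Summing both bounds over $s$ therefore gives $O(|c|_Y^2)$.
\end{proof}

The next lemma says that, in wave amplitudes, the DG operator acts as a time derivative up to terms controlled by the dissipation.

\begin{lemma}\label{intertwine}
For $c\in\mathcal{Y}$ and $u\in V_h$,
\begin{align}
B(\bP\Lambda c,u)&=(c',GQEu)+O(|c|_Y\|u\|_Y),\label{first}\\
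B(u,\bP\Lambda c)&=((QEu)',Gc)+O(|c|_Y\|u\|_Y).\label{second}
\end{align}
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $O(|c|_Y\|u\|_Y)$. By \eqref{cont} and Lemmas \ref{smooth} and \ref{transfer},
\begin{align*}
B(\bP\Lambda c,u)-B(Pc,Eu)=B(\bP\Lambda c-Pc,u)+B(Pc,u-Eu)\approx0 .
\end{align*}
The same holds with the arguments of $B$ exchanged. With \eqref{conforming} and \eqref{conj} we obtain
\begin{align*}
B(Pc,Eu)&\approx(\A Pc,Eu)\approx(A_0Uc',\chi Eu)=(c',GQEu),\\
B(Eu,Pc)&\approx(\A(\chi Eu),Uc)\approx(A_0U(QEu)',Uc)=((QEu)',Gc).\qedhere
\end{align*}
\end{proof}

\subsection{Condition Number}

\begin{theorem}\label{cond}
Let Assumption \ref{mult} hold and let the mesh be transversal with $h\le h_0$. Then
\begin{align*}
(\bL^*\bC_Y\bL u,u)\simeq\|u\|_X^2\simeq(\bC_X^{-1}u,u),\qquad u\in V_h .
\end{align*}
Hence the spectral condition number of $\bC_X\bL^*\bC_Y\bL$ is bounded independently of $h$. The same holds if each $\bP_k$ in \eqref{precond} is replaced by a linear map $\widetilde\bP_k:W_k\to V_h$ with
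\begin{align}\label{tol}
\|(\widetilde\bP_k-\bP_k)c\|\lesssim h^{1/2}\|c\| .
\end{align}
\end{theorem}

\begin{proof}
Let $Z$ stand for $X$ or $Y$. The standard identity for additive preconditioners and Lemma \ref{trunc} give
\begin{align}\label{schwarz}
(\bC_Z^{-1}u,u)\simeq\min\Big\{h^{-1}\|w\|^2+\sum_k|c_k|_Z^2:\ u=w+\sum_k\bP_kc_k,\ w\in V_h,\ c_k\in W_k\Big\}.
\end{align}
We show that this minimum is equivalent to $\|u\|_Z^2$.

Lemma \ref{infsup} gives $\|w\|_Z\lesssim h^{-1/2}\|w\|$. For $c\in W_k$, estimates \eqref{transferest} and \eqref{cont} give $\|\bP c\|_Y\lesssim|c|_Y$. By \eqref{first}, \eqref{G} and \eqref{transferest}, also $\|\bP c\|_X\lesssim|c|_X$. The number of windows $J_k$ is independent of $h$, so $\|u\|_Z^2$ is bounded by a multiple of the minimum.

For the converse take $c_k=\Lambda Q_kEu$. Then
\begin{align*}
w=(u-Eu)+\sum_k(P_k-\bP_k\Lambda)Q_kEu .
\end{align*}
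By Lemmas \ref{smooth}, \ref{trunc}, \ref{transfer} and \ref{infsup},
\begin{align*}
h^{-1/2}\|w\|+|c_k|_Y\lesssim\|u\|_Y\lesssim\|u\|_X .
\end{align*}
Given $\tilde c\in\mathcal{Y}$, we apply \eqref{second} to $c=G^{-1}\tilde c$ and use \eqref{G}. This yields
\begin{align*}
|((Q_kEu)',\tilde c)|\lesssim\|u\|_X\|\bP_k\Lambda c\|_Y+\|u\|_Y|c|_Y\lesssim\|u\|_X|\tilde c|_Y .
\end{align*}
Thus $|c_k|_X\lesssim|Q_kEu|_X\lesssim\|u\|_X$. We have proved $(\bC_Z^{-1}u,u)\simeq\|u\|_Z^2$ for both choices of $Z$. Consequently,
\begin{align*}
(\bC_Y\bL u,\bL u)=\sup_{v\in V_h}\frac{|(\bL u,v)|^2}{(\bC_Y^{-1}v,v)}\simeq\|u\|_X^2 .
\end{align*}
The only property of $\bP_k$ used here and in Lemma \ref{intertwine} is \eqref{transferest}. By \eqref{inv}, it is preserved under \eqref{tol}.
\end{proof}

\begin{remark}[Quadrature]
Suppose \eqref{form} is evaluated by rules with positive weights, with nodes in the element or face, that are exact for products of two polynomials in $\mathcal{P}$. An example is DG-SEM with Legendre-Gauss nodes on a tensor grid. Such rules are exact for frozen coefficients. Hence $B(u,v)$ changes on $V_h$ by at most a multiple of
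\begin{align*}
\Big(h\|\nabla_zu\|+h\|u\|+h^{1/2}\big(\textstyle\sum_F\|[u]\|_F^2\big)^{1/2}\Big)\|v\|\lesssim h^{1/(2p+2)}\|u\|_Y\|v\|_Y .
\end{align*}
Here we used Lemma \ref{smooth}, the inequality $h|\xi|\le h^{1/(2p+2)}\nu_\xi^{1/2}$, and $\|\partial_tu\|\lesssim\|\A u\|+\|\nabla_xu\|+\|u\|$. By Lemma \ref{infsup} the norm $\|\cdot\|_X$ changes to an equivalent one, so Theorem \ref{cond} remains valid.
\end{remark}

\section{Complexity}\label{cost}

We count operations in exact arithmetic, and parallel time means the length of the longest chain of dependent operations. The sparse matrix $\bL$ is given. Point values of $\lambda_j$, $\nabla\lambda_j$, $\pi_j$, $\chi_k$ and of elementary functions have unit cost, and one-dimensional interpolation and quadrature rules are tabulated. The phases are not given and have to be computed. Constants and $h_0$ may now also depend on $\varepsilon$.

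The expensive operators in \eqref{precond} are $\bP_k$ and $\bP_k^*$. We apply them by a variant of the butterfly algorithm \cite{CDY} that interpolates in $z$ only.

\begin{lemma}\label{butterfly}
Let Assumption \ref{mult} hold and let $\varepsilon>0$. There are linear maps $\widetilde\bP_k$ satisfying \eqref{tol} such that constructing $\widetilde\bP_k$, and applying it or its adjoint, takes $O(N^{1+\varepsilon})$ operations and parallel time $\log^{O(1)}N$. If the $A_i$ are analytic near $\overline\Omega$, then $N\log^{O(1)}N$ operations suffice.
\end{lemma}

\begin{proof}
Fix $k$, $j$ and a node $s$. Write $\varphi=\varphi_j$, $a=a_j$ and $g_\xi=c_\xi(s)$. We have to evaluate
\begin{align*}
w(z)=\sum_{0<|\xi|\le1/h}e^{\ii\varphi(z,\xi)}a(z,\xi)g_\xi
\end{align*}
at $O(h^{-d})$ target points with $|t-s|\lesssim h$ and $|t-t_k|\le\tau$. An error of $O(h^D\sum_\xi|g_\xi|)$ suffices for \eqref{tol}, since $\sum_\xi|g_\xi|\lesssim h^{-d/2}\|c(s)\|$ and $h\sum_s\|c(s)\|^2\simeq\|c\|^2$.

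\textit{Algorithm.} Fix integers $b,q\ge2$. Group the frequencies into nested cubes $\Xi$ with $b^l$ lattice points per direction, for $l=0,\dots,L$. Here $L$ is the first level on which one cube suffices. Choose one of the frequencies $\xi_\Xi$ in each nonempty cube, and let $w_\Xi$ be the partial sum over $\Xi$. On level $l$ we also use those cubes $Z$ of a nested space-time grid of width $\tau b^{-l-1}$ that contain a target point. They lie in $|t-t_k|\le2\tau$.

For each pair $(Z,\Xi)$ on the same level, we approximate $w_\Xi$ on $Z$ by $e^{\ii\varphi(z,\xi_\Xi)}$ times a polynomial. This approximation is defined by interpolation at the $q^D$ tensor Chebyshev points of $Z$. On level $0$ the data are the values of the single term $w_\Xi$. On level $l\ge1$ they are the values of the sum of the approximations for $(Z',\Xi')$, where $Z'$ is the parent of $Z$ and $\Xi'$ runs over the children of $\Xi$. Finally we evaluate the approximations of level $L$ at the targets.

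\textit{Cost.} Level $l$ has $O(b^{(l+1)d})$ cubes $Z$. For cubes wider than $h$ this holds because the targets lie in a strip of width $O(h)$, and otherwise because there are only $O(h^{-d})$ targets. There are $O((1+h^{-1}b^{-l})^d)$ cubes $\Xi$, and $b^l\lesssim b/h$. Hence there are $O(b^{2d}h^{-d})$ pairs, each costing $O(b^dq^{2D})$ operations. For all $O(1/h)$ nodes together, the cost is
\begin{align}\label{count}
O(Lb^{3d}q^{2D}N).
\end{align}
The algorithm is a product of $L+2$ sparse matrices with $O(b^Dq^D)$ entries per row and column. It and its adjoint therefore have cost \eqref{count} and parallel time $O(L\log(bq))$.

\textit{Error.} Let $\delta\le1$ bound the interpolation error on $Z$ for all functions
\begin{align}\label{demod}
z\mapsto e^{\ii(\varphi(z,\xi)-\varphi(z,\xi_\Xi))}a(z,\xi),\qquad\xi\in\Xi .
\end{align}
Suppose that all values of $e^{\ii\varphi}$ and $a$ are also computed with error at most $\delta$. Let $e_l$ be the smallest number such that the error for every pair on level $l$ is at most $e_l\sum_{\xi\in\Xi}|g_\xi|$. The Lebesgue constant is at most $q^D$, and $|e^{\ii\varphi}|=1$. Thus $e_l\le Cq^D(e_{l-1}+\delta)$ with $e_{-1}=0$, and the final error is at most
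\begin{align}\label{error}
(C'q^D)^{L+2}\,\delta\sum_\xi|g_\xi| .
\end{align}
By homogeneity, $\partial_z^\alpha\varphi$ is globally Lipschitz in $\xi$ for $|\alpha|\ge1$. The derivatives of the phase in \eqref{demod} are therefore $O(b^l)$.

In the smooth case, the derivatives of order $q$ of \eqref{demod} are $O(b^{lq})$. So we can take $\delta=C_qb^{-q}$. Choose $b=\lceil h^{-\varepsilon/(3d+2)}\rceil$. Then $L$ is bounded, and a sufficiently large fixed $q$ makes \eqref{error} small enough.

In the analytic case choose $b=2$, so that $L\simeq\log(1/h)$. The phase in \eqref{demod} is real for real $z$, and its gradient is $O(2^l)$ on a fixed complex neighborhood. Hence \eqref{demod} is holomorphic and uniformly bounded on a complex neighborhood of $Z$ whose width is comparable to that of $Z$. We can thus take $\delta=Ce^{-c_0q}$ with a fixed $c_0>0$. With $q=L^2$, the factor $(C'q^D)^{L+2}\delta$ is $O(h^D)$.

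\textit{Set-up.} Sorting the targets into cubes stays within the stated bounds. The number of required values of $\varphi$ and $a$ is bounded by \eqref{count}, and they can be computed independently. By homogeneity it suffices to treat $|\xi|=1$ with error $O(h\delta)$. We have $\varphi(t,x,\xi)=y(t_k)\cdot\xi$ and $\nabla_x\varphi(t,x,\xi)=\zeta(t)$, where the ray $(y,\zeta)$ solves
\begin{align*}
y(t')=x-\int_{t'}^t\nabla_\xi\lambda_j(\sigma,y,\zeta)\,d\sigma,\qquad\zeta(t')=\xi-\int_{t_k}^{t'}\nabla_x\lambda_j(\sigma,y,\zeta)\,d\sigma .
\end{align*}
For small $\tau$, the right-hand side is a contraction in the maximum norm on $\{|\zeta-\xi|\le1/2\}$.

Replace the integrands by their interpolants at $r$ Gauss points on each of $b$ equal subintervals. The mean square of such an interpolant is at most the largest squared nodal value, so the discrete map is a contraction uniformly in $r$ and $b$. Its fixed point differs from the ray by $O(b^{-r})$ for fixed $r$, and by $O(e^{-c_1r})$ with $c_1>0$ in the analytic case. Each fixed point step consists of local matrix products and a prefix sum.

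In the smooth case a fixed $r$ and $O(\log N)$ steps suffice, which costs $O(b\log N)$ per value. The total is $O(b^{3d+1}N\log N)=O(N^{1+\varepsilon})$. In the analytic case $r=O(q)$ and $O(q)$ steps suffice, which costs $O(q^3)$ per value. The parallel time is polylogarithmic in both cases.
\end{proof}

\begin{theorem}\label{main}
Let the system \eqref{pde} satisfy Assumption \ref{mult}, let $p\ge0$, and let the mesh be transversal with $h\le h_0$. Let $\varepsilon>0$ and $0<\eta\le1/2$. Starting from zero, $O(\log(1/\eta))$ preconditioned CG steps for \eqref{normal}, with the prolongations of Lemma \ref{butterfly}, produce a $\tilde u\in V_h$ with
\begin{align*}
\|u-\tilde u\|\le\|u-\tilde u\|_Y\le\eta\,(\|f\|+\|u_{\rm in}\|),
\end{align*}
where $u$ solves \eqref{system}. Including the set-up, this takes
\begin{align*}
O\big(N^{1+\varepsilon}\log(1/\eta)\big)\ \text{operations and parallel time}\ \log^{O(1)}N\cdot\log(1/\eta).
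\end{align*}
If the $A_i$ are analytic near $\overline\Omega$, then $N\log^{O(1)}N\cdot\log(1/\eta)$ operations suffice.
\end{theorem}

\begin{proof}
By Theorem \ref{cond} and the standard CG estimate, the error in $\|\cdot\|_X$ after $i$ steps is $O(\varrho^i\|u\|_X)$, with $\varrho<1$ independent of $h$. Lemma \ref{infsup} and $\|u\|_X\lesssim\|f\|+\|u_{\rm in}\|$ give the iteration count.

Products with $\bL$ and $\bL^*$ and inner products take $O(N)$ operations and parallel time $O(\log N)$. The transfers are covered by Lemma \ref{butterfly}. There remain $O(h^{-d})$ independent systems with $\bY_\xi$ or $\bX_\xi$, each of size $O(1/h)$. The matrix $\bY_\xi$ is tridiagonal and positive definite. The equation $\bX_\xi v=r$ is equivalent to
\begin{align*}
\begin{pmatrix}\bY_\xi&\bK^T\\-\bK&\bY_\xi\end{pmatrix}\begin{pmatrix}v\\\tilde v\end{pmatrix}=\begin{pmatrix}r\\0\end{pmatrix}.
\end{align*}
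Ordered by time nodes, this matrix is block tridiagonal. Its symmetric part is positive definite, a property inherited by principal submatrices and Schur complements. Cyclic reduction is therefore well defined and solves each system with $O(1/h)$ operations in parallel time $O(\log(1/h))$.
\end{proof}

\section{Conclusions}\label{concl}

On transversal meshes, the upwind DG norm controls a dissipation of order $2p+2$. This gives mesh-independent convergence of a GMRES-accelerated two-grid method for linear symmetric hyperbolic systems with smooth coefficients. For periodic problems with characteristics of constant multiplicity, it also gives a solver with nearly linear work and polylogarithmic parallel time, for every fixed degree and dimension.

These results are asymptotic. The constants depend on $p$, $T$, the coefficients and $\gamma$, and we have not measured them numerically. In particular, they are not shown to be uniform in the high CFL limit considered in \cite{VBLG}, and the Legendre-Gauss-Lobatto quadrature used there is not covered. Unshifted tensor grids are not transversal for multidimensional acoustics or Maxwell's equations in a medium at rest, although the staggered grids of section \ref{problem} are. Spatial boundaries and variable multiplicities remain open for the time-parallel solver.

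\end{document}
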